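# How Restarted Local Search Finds Maximum Cliques in Hypergraphs: $d$-Hitting Set in Randomized Time $O^*((2d/3+1/6)^k)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

General search heuristics are usually expected to be slower than algorithms designed for the problem at hand. We show that this expectation fails for the worst-case bounds known for a classical **NP**-hard problem. The heuristic is randomized local search with restarts. The problem is to find a maximum clique in a hypergraph whose forbidden sets have at most $d$ vertices, for fixed $d$. Equivalently, it is $d$-Hitting Set.

If a minimum hitting set has size $k$, a completed run succeeds with probability at least $\big(\frac{3d-2}{d(2d-1)}\big)^k$, and this is exactly the worst case. The resulting randomized algorithm has base at most $2d/3+1/6$, whereas all earlier bases known to us exceed $d-1$. This is an improvement for every $d\ge4$. In terms of the number $n$ of vertices, the same heuristic improves the bound of monotone local search for every $d\ge3$. The base drops from about $1.51$ to $1.405$ for $d=3$, and from $2-(1+o(1))/d$ to $2-(\pi^2/3+o(1))/d$ for large $d$. The constant $\pi^2/3$ is optimal for this heuristic.

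**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An *instance of rank $d$*, where $d\ge2$, consists of a set $V$ of $n$ vertices and a family $\mathcal F$ of non-empty *forbidden sets* with at most $d$ vertices each. A *clique* is a subset of $V$ that contains no forbidden set. It is *maximal* if no vertex can be added, and *maximum* if no clique is larger. When $\mathcal F$ consists of the non-edges of a graph or of a $d$-uniform hypergraph, these are the usual notions.

The complements of the cliques are exactly the hitting sets of $\mathcal F$. Let $k$ be the number of vertices omitted by a maximum clique. Computing $k$ is the **$d$-Hitting Set** problem. It includes every vertex deletion problem defined by forbidden induced subgraphs on at most $d$ vertices. Throughout, $d$ is fixed and $O^*$ hides polynomial factors.

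Branching on a forbidden set takes time $O^*(d^k)$. Niedermeier and Rossmanith [13] reduced the base to $d-1+O(1/d)$. Further improvements came from refined branching [5, 18, 19] and iterative compression [6]. For $d=3$ the best base is $2.0409$ [18]. To our knowledge, no base of at most $d-1$ has been obtained for any $d$, even with randomization.

Bounds in terms of $n$ follow from the monotone local search of Fomin, Gaspers, Lokshtanov, and Saurabh [7]. It turns a base $b$ in $k$ into a base $2-1/b$ in $n$, so the resulting bases exceed $2-1/(d-1)$. Gaspers [8] has recently refined this method by sample-dependent running times. Our comparison in terms of $n$ is with [7] and does not cover that refinement.

All these algorithms inspect the forbidden sets. A general search heuristic sees only the values of an objective function, here

$$f(X):=\begin{cases}|X|&\text{if }X\subseteq V\text{ is a clique,}\\-\infty&\text{otherwise.}\end{cases}$$

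Storch [16] analyzed four ways to escape from local optima of this function on planar graphs. He started from the common view that general heuristics do not outperform specialized algorithms. Later work gave fixed-parameter bounds [11] and exponential upper bounds [3] for other such heuristics and problems. We consider Storch's multi-start strategy without any modification.

**ALGORITHM 1. (1+1) RRLS$_t$**

1. Set $X:=\emptyset$.
2. Repeat $t$ times: draw $v\in V$ uniformly, form $Y:=X\,\triangle\,\{v\}$, and set $X:=Y$ if $f(Y)\ge f(X)$.
3. Go to 1.

One execution of lines 1 and 2 is a *phase*, and one evaluation of $f$ is a *step*.

Two small instances show what to expect. If there is only one forbidden set, every sufficiently long phase succeeds. Now take two forbidden $d$-sets with exactly one common vertex $u$. The only maximum clique is $V\setminus\{u\}$. A long phase finds it if and only if $u$ is the last vertex to be drawn in at least one of the two sets. This has probability $2/d-1/(2d-1)=1/b_d$, where

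$$b_d:=\frac{d(2d-1)}{3d-2}=\frac{2d}3+\frac19+\frac{2}{9(3d-2)}\le\frac{2d}{3}+\frac16 .$$

We prove that $k$ disjoint copies of the second instance are the worst case. Hence the heuristic solves $d$-Hitting Set in randomized time $O^*(b_d^k)$, and $b_d<d-1$ for all $d\ge4$. We also prove a bound $O^*(c_d^n)$ with $c_d<2-1/(d-1)$ for all $d\ge3$. The heuristic needs to know neither $d$ nor $k$. Specialized algorithms remain faster for $d=2$ [1, 9, 20], and for $d=3$ in terms of $k$.

Two earlier ideas enter the proofs. Paturi, Pudlák, and Zane [14] analyzed a satisfiability algorithm through critical clauses in a random order, and balanced missing critical clauses against additional solutions. Branching algorithms for independent sets use the fact that an omitted vertex either has two neighbors in the solution or can be exchanged into it; see [15]. In a hypergraph, a vertex may have several exchanges, and exchanges may interfere with each other. We handle all of them by one correlation inequality.

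Section 2 describes a phase by random priorities, and Section 3 removes the effect of exchanges. Sections 4 and 5 give the bounds in terms of $k$ and $n$. Section 6 evaluates the bases, and Section 7 collects the running times. It also shows that an instance of rank 3 has at most $1.598^n$ maximal cliques. Section 8 concludes.

## 2. PRELIMINARIES

Let $r:=d-1$ and $\rho(x):=1-(1-x)^r$ for $0\le x\le1$.

Give the vertices independent uniform *priorities* $s_v\in(0,1)$. We ignore the null event that two are equal. The *scan* starts with the empty clique, visits the vertices in order of decreasing priority, and adds each vertex that keeps the set a clique. It returns a maximal clique. Let $P(C)$ be the probability that it returns $C$, and let $P$ be the sum of $P(C)$ over all maximum cliques.

**LEMMA 2.**

1. *If $t\ge n\ln(2n)$, a phase ends in the maximal clique $C$ with probability at least $P(C)/2$.*
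2. *For every $t$, a phase creates a maximum clique with probability at most $P$.*

PROOF. Extend the phase to an infinite sequence of draws. Removals are never accepted, and a vertex that was rejected once can never be added. So only the first draw of each vertex matters. The first draws occur in a uniformly random order, and the infinite phase is therefore the scan.

Part 1. Renaming the vertices does not change the times at which new vertices appear. Hence the order is independent of these times. Some vertex is missed by the first $t$ draws with probability at most $ne^{-t/n}\le1/2$.

Part 2. A maximum clique, once created, is accepted and kept forever. □

For a maximal clique $C$ and a vertex $u\notin C$, let

$$\mathcal L_u:=\{F\setminus\{u\}\mid F\in\mathcal F,\ F\subseteq C\cup\{u\}\}.$$

Each such $F$ contains $u$. Thus $\mathcal L_u$ is a family of subsets of $C$ of size at most $r$. It is non-empty because $C$ is maximal.

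For any non-empty family $\mathcal A$ of subsets of $C$, define

$$M(\mathcal A):=\max_{A\in\mathcal A}\ \min_{v\in A}s_v,\qquad B(u,\mathcal A):=\{s_u<M(\mathcal A)\},$$

where a minimum over the empty set equals 1. The event $B(u,\mathcal A)$ says that some member of $\mathcal A$ is scanned completely before $u$.

Suppose the scan has agreed with $C$ so far. Then it accepts the next vertex if this lies in $C$, and it rejects a vertex $u\notin C$ exactly if $B(u,\mathcal L_u)$ holds. By induction,

$$P(C)=\Pr\Big[\bigcap_{u\notin C}B(u,\mathcal L_u)\Big].\tag{1}$$

Call an event *$C$-monotone* if it is preserved by raising priorities in $C$ and by lowering priorities outside $C$. All events $B(u,\mathcal A)$ are $C$-monotone, and so are intersections of $C$-monotone events.

Harris's inequality [10, 4] states that increasing events $E_1,\dots,E_\ell$ of independent real random variables satisfy $\Pr[\bigcap_i E_i]\ge\prod_i\Pr[E_i]$. It applies to $C$-monotone events, with the variables $s_v$ for $v\in C$ and $-s_u$ for $u\notin C$.

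**LEMMA 3.** *Let $\mathcal A$ be a non-empty family of sets of size at most $r$, and let $0\le x\le1$.*

1. *It holds $\Pr[M(\mathcal A)\le x]\le\rho(x)$.*
2. *If no vertex lies in all members of $\mathcal A$, then $\Pr[M(\mathcal A)\le x]\le\rho(x)^2$.*

Part 2 does not require two disjoint members.

PROOF. The case $x=1$ is trivial, so let $x<1$.

Part 1. Fix a member $\{a_1,\dots,a_\ell\}$ of $\mathcal A$. Let $E_i$ be the event that $i$ is the least index with $s_{a_i}\le x$. If $M(\mathcal A)\le x$, one of the $E_i$ occurs. These events are disjoint and have total probability $1-(1-x)^\ell\le\rho(x)$.

Part 2. For each $i$ choose $A_i\in\mathcal A$ with $a_i\notin A_i$. Conditioned on $E_i$, the priorities are still independent, and each vertex other than $a_i$ has priority above $x$ with probability at least $1-x$. So all priorities in $A_i$ exceed $x$ with conditional probability at least $(1-x)^r$. Hence $\Pr[M(\mathcal A)\le x\mid E_i]\le\rho(x)$. Multiplying by $\Pr[E_i]$ and summing over $i$ gives the claim. □

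## 3. EXCHANGES BETWEEN MAXIMUM CLIQUES

The members of $\mathcal L_u$ may have common vertices, and then Part 2 of Lemma 3 does not apply. We show that these vertices can be deleted from all the families at once, at no cost. For a maximum clique $C$ and $u\notin C$, let

$$K_u:=\bigcap_{A\in\mathcal L_u}A,\qquad \mathcal L'_u:=\{A\setminus K_u\mid A\in\mathcal L_u\}.$$

The family $\mathcal L'_u$ is non-empty, its members have size at most $r$, and no vertex lies in all of them. Define

$$Q(C):=\Pr\Big[\bigcap_{u\notin C}B(u,\mathcal L'_u)\Big].$$

**LEMMA 4.** *It holds $P\ge\min_C Q(C)$, where $C$ ranges over the maximum cliques.*

PROOF. Let $E_C$ be the event that $s_v>s_u$ for all $u\notin C$ and all $v\in K_u$. We first show that

$$\sum_C\Pr[E_C]\ge1.\tag{2}$$

Fix the priorities, and let $C$ be a maximum clique with the largest sum of priorities. Let $u\notin C$ and $v\in K_u$. Every forbidden subset of $C\cup\{u\}$ contains $v$. So $(C\setminus\{v\})\cup\{u\}$ is a maximum clique as well, and the choice of $C$ gives $s_v>s_u$. Thus some event $E_C$ always occurs, which proves (2).

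For any maximum clique $C$, the events $E_C$ and $B(u,\mathcal L'_u)$ together imply $B(u,\mathcal L_u)$. Moreover, $E_C$ is $C$-monotone. By (1) and Harris's inequality,

$$P(C)\ge\Pr\Big[E_C\cap\bigcap_{u\notin C}B(u,\mathcal L'_u)\Big]\ge\Pr[E_C]\cdot Q(C).$$

Summing over $C$ and using (2) completes the proof. □

## 4. FEW OMITTED VERTICES

**LEMMA 5.**

1. *Every instance of rank $d$ satisfies $P\ge b_d^{-k}$.*
2. *For every $k$ and every $n\ge(2d-1)k$, there is an instance of rank $d$ with these parameters and $P=b_d^{-k}$.*

So the worst-case success probability is determined exactly.

PROOF. Part 1. Let $C$ be a maximum clique and $u\notin C$. The priority $s_u$ is uniform and independent of $M(\mathcal L'_u)$. By Part 2 of Lemma 3,

$$\Pr[B(u,\mathcal L'_u)]\ge\int_0^1\big(1-\rho(x)^2\big)\,dx=\int_0^1\big(2(1-x)^r-(1-x)^{2r}\big)\,dx=\frac2d-\frac1{2d-1}=\frac1{b_d}.$$

There are $k$ such events, and all are $C$-monotone. Harris's inequality gives $Q(C)\ge b_d^{-k}$. Now apply Lemma 4.

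Part 2. Take distinct vertices $u_1,\dots,u_k$ and pairwise disjoint $r$-sets $A_1,A'_1,\dots,A_k,A'_k$ that avoid them. Forbid the sets $A_i\cup\{u_i\}$ and $A'_i\cup\{u_i\}$. The only maximum clique is $V\setminus\{u_1,\dots,u_k\}$. The $k$ events in (1) are independent, and each has probability $1/b_d$. □

## 5. ARBITRARY CLIQUE SIZES

If $k$ is comparable to $n$, the events in (1) share many vertices, and multiplying their probabilities loses too much. We change the distribution of the priorities instead. For $j\in\{0,1,2\}$ and $a\ge0$, let

$$g_j(a):=\int_0^1\ln\Big(1+\frac{a\,\rho(x)^j}{x}\Big)dx,\qquad c_{d,j}:=\exp\Big(\sup_{a\ge0}\frac{g_j(a)}{1+a}\Big).$$

We abbreviate $c_d:=c_{d,2}$.

**LEMMA 6.** *Let $C\subseteq V$ and $j\in\{1,2\}$. For each $u\notin C$, let $\mathcal A_u$ be a non-empty family of subsets of $C$ with $\Pr[M(\mathcal A_u)\le x]\le\rho(x)^j$ for all $x\in[0,1]$. Then*

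$$\Pr\Big[\bigcap_{u\notin C}B(u,\mathcal A_u)\Big]\ge c_{d,j}^{-n}.$$

PROOF. Denote the probability by $Z$. If $C$ is empty, then $Z=1$. Otherwise let $m:=|C|$, $a:=(n-m)/m$, $\sigma:=\rho^j$, and $M_u:=M(\mathcal A_u)$. Conditioning on the priorities in $C$ gives $Z=\mathrm E\big[\prod_{u\notin C}M_u\big]$.

For $0<x\le1$ define

$$h(x):=\frac1{x+a\sigma(x)},\qquad\psi(x):=\exp\Big(-\int_x^1h(y)\,dy\Big).$$

Since $0\le\sigma(x)\le rx$, we have $1/((1+ar)x)\le h(x)\le1/x$. So $\psi$ is an increasing, continuously differentiable bijection of $(0,1]$, and all integrals below are finite.

In the integral for $Z$, substitute $\psi(s_v)$ for $s_v$, for every $v\in C$. The map $\psi$ commutes with minima and maxima and fixes 1. Hence

$$Z=\mathrm E\Big[\prod_{v\in C}\psi'(s_v)\prod_{u\notin C}\psi(M_u)\Big].$$

Jensen's inequality and $\psi'=h\psi$ give

$$\ln Z\ge m\int_0^1\ln h(x)\,dx+m\int_0^1\ln\psi(x)\,dx+\sum_{u\notin C}\mathrm E[\ln\psi(M_u)].$$

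Exchanging the order of integration yields $\int_0^1\ln\psi(x)\,dx=-\int_0^1xh(x)\,dx$ and

$$\mathrm E[\ln\psi(M_u)]=-\int_0^1h(x)\Pr[M_u\le x]\,dx\ge-\int_0^1h(x)\sigma(x)\,dx .$$

There are $am$ vertices outside $C$, and $h(x)(x+a\sigma(x))=1$. Using $\int_0^1\ln x\,dx=-1$, we obtain

$$\ln Z\ge-m\int_0^1\ln(x+a\sigma(x))\,dx-m=-m\,g_j(a)=-n\,\frac{g_j(a)}{1+a}.\qquad\square$$

**LEMMA 7.**

1. *Every instance of rank $d$ satisfies $P\ge c_d^{-n}$. Moreover, $P(C)\ge c_{d,1}^{-n}$ for each of its maximal cliques $C$.*
2. *For fixed $d$ and $n\to\infty$, there are instances of rank $d$ with $P\le\big(2e^{-\pi^2/(6r)}\big)^{-n}e^{o(n)}$.*

We will see in Section 6 that the two bounds on $P$ agree to first order in $1/d$.

PROOF. Part 1. For the first bound, apply Lemma 6 with $j=2$ to the families $\mathcal L'_u$ and use Lemma 4. For the second, apply it with $j=1$ to the families $\mathcal L_u$ and use (1). In both cases Lemma 3 supplies the hypothesis.

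Part 2. A vertex in no forbidden set does not change $P$, so we may assume $n=2m$ with $m\ge2r$. Split $V$ into sets $C$ and $U$ of size $m$. Independently for each $u\in U$, choose a uniformly random pair of disjoint $r$-sets $A_u,A'_u\subseteq C$. Forbid the sets $A_u\cup\{u\}$ and $A'_u\cup\{u\}$, and also all pairs in $U$.

A clique that meets $U$ has exactly one vertex there and omits at least two vertices of $C$. So $C$ is the only maximum clique. It suffices to bound the expectation of $P$ over the random instance.

Fix an order of $C$, and let $R_i$ consist of its last $i$ vertices. Let $U_i$ be the set of all $u$ for which both $A_u$ and $A'_u$ meet $R_i$, and let $N_i:=|U_i|$. Exactly $i+N_i$ vertices can be added to the clique $C\setminus R_i$. When the scan holds this clique, none of them has been visited, so each is equally likely to be added next. Summing over the orders of $C$ and using symmetry gives

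$$\mathrm E[P]=m!\;\mathrm E\Big[\prod_{i=1}^m\frac1{i+N_i}\Big].\tag{3}$$

Let $p_i:=\Pr[u\in U_i]$. A random vertex of $A_u$ and a random vertex of $A'_u$ form a uniform pair of distinct vertices of $C$. Thus, for $i\ge2$,

$$p_i\ge\frac{i(i-1)}{m(m-1)}\ge\frac12\Big(\frac im\Big)^2.\tag{4}$$

We have $U_1\subseteq\dots\subseteq U_m=U$. For $2\le i<m$ and given $U_{i+1},\dots,U_m$, the variable $N_i$ is binomial with parameters $N_{i+1}$ and $p_i/p_{i+1}$. A binomial variable $W$ with parameters $N$ and $p>0$ satisfies

$$\mathrm E\Big[\frac{W!}{(W+i)!}\Big]=\frac{N!}{(N+i)!}\sum_{w=0}^N\binom{N+i}{w+i}p^w(1-p)^{N-w}\le p^{-i}\frac{N!}{(N+i)!}.$$

Therefore the variables

$$Y_i:=\frac{N_i!}{(N_i+i)!}\prod_{\ell=i+1}^m\frac1{\ell+N_\ell}$$

satisfy $\mathrm E[Y_i]\le(p_{i+1}/p_i)^i\,\mathrm E[Y_{i+1}]$ for $2\le i<m$. The product in (3) is at most $(m+1)Y_2$. Moreover, $Y_m=m!/(2m)!$ and $p_m=1$. Chaining the inequalities gives

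$$\mathrm E[P]\le\frac{m+1}{p_2}\binom{2m}m^{-1}\prod_{i=2}^m\frac1{p_i}.$$

For fixed $x\in(0,1]$ we have $p_{\lceil xm\rceil}\to\rho(x)^2$ as $m\to\infty$, since only $2r$ vertices are sampled. By (4), dominated convergence applies with the majorant $\ln(2/x^2)$. Hence

$$\frac1m\sum_{i=2}^m\ln\frac1{p_i}\longrightarrow-2\int_0^1\ln\rho(x)\,dx=2\sum_{\ell\ge1}\frac1{\ell(\ell r+1)}\le\frac{\pi^2}{3r}.$$

So $\mathrm E[P]\le4^{-m}e^{m\pi^2/(3r)+o(m)}$, which is the claimed bound. □

For $d=3$, a small instance of the same kind is harder. Let $|C|=4$ and $|U|=6$, and use each of the three splits of $C$ into two pairs for two vertices of $U$. Then $P=\frac4{10}\cdot\frac39\cdot\frac26=\frac2{45}$. Disjoint copies give $P\le1.365^{-n}$.

## 6. THE BASES

**LEMMA 8.**

1. *It holds $c_3<1.405$, $c_4<1.516$, $c_5<1.588$, $c_6<1.644$, $c_7<1.689$, and $c_{3,1}<1.598$.*
2. *For all $d\ge3$, it holds $c_d<2-1/(d-1)$.*
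3. *For $d\to\infty$, it holds $c_d=2-(\pi^2/3+o(1))/d$ and $c_{d,1}\le2-(\pi^2/6-o(1))/d$.*

PROOF. Let $H_\ell$ be the $\ell$-th harmonic number. From $\rho(x)^2=2\rho(x)-(1-(1-x)^{2r})$ we get

$$q_r:=\int_0^1\frac{\rho(x)^2}x\,dx=2H_r-H_{2r}.$$

We also use $g_0(a)=(1+a)\ln(1+a)-a\ln a$.

Part 1. Let $G\ge g_j$ be concave and differentiable. If its tangent at some point $a_0$ has slope and intercept at most $\gamma$, then $g_j(a)\le\gamma(1+a)$ for all $a\ge0$. Hence $c_{d,j}\le e^\gamma$.

For $j=2$ and $4\le d\le7$, Jensen's inequality gives $g_2(a)\le\ln(1+q_ra)$. For $j=2$ and $d=3$, we apply it separately on $[0,1/5]$ and $[1/5,1]$. There the means of $\rho(x)^2/x=x(2-x)^2$ are below $0.349$ and $1.059$. For $j=1$ and $d=3$, we integrate exactly. The following values can be checked by substitution.

| $d,j$ | $G(a)$ | $a_0$ | $\gamma$ |
|---|---|---|---|
| 3, 2 | $\frac15\ln(1+0.349a)+\frac45\ln(1+1.059a)$ | 1.755 | 0.3398 |
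| 4, 2 | $\ln(1+1.2167a)$ | 1.584 | 0.4158 |
| 5, 2 | $\ln(1+1.4489a)$ | 1.475 | 0.4622 |
| 6, 2 | $\ln(1+1.6377a)$ | 1.403 | 0.4968 |
| 7, 2 | $\ln(1+1.7968a)$ | 1.352 | 0.5241 |
| 3, 1 | $\frac{(1+2a)\ln(1+2a)-(1+a)\ln(1+a)}{a}-1$ | 1.450 | 0.4686 |

Part 2. Part 1 covers $d\le7$. For the remaining cases we prove

$$c_d\le2-e^{-q_r}.\tag{5}$$

Differentiating under the integral shows that $g_2'(a)\le q_r$ and $g_2'(a)\le g_0'(a)=\ln(1+1/a)$. Let $\theta:=1-e^{-q_r}$ and $a^*:=1/\theta-1$. Then $g_0(a^*)=a^*q_r-\ln\theta$. For $a\ge a^*$,

$$g_2(a)\le a^*q_r+g_0(a)-g_0(a^*)=g_0(a)+\ln\theta\le(1+a)\ln(1+\theta).$$

The last step holds because $(1+a)\ln(1+z)-\ln z$ attains its minimum $g_0(a)$ at $z=1/a$. For $a\le a^*$, we have $g_2(a)/(1+a)\le a^*q_r/(1+a^*)$. This is at most $\ln(1+\theta)$ by the same chain at $a=a^*$. So (5) holds.

Now $q_7<1.935<\ln7$, and

$$q_{r+1}-q_r=\frac2{r+1}-\frac1{2r+1}-\frac1{2r+2}<\frac1{r+1}<\ln\frac{r+1}r .$$

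Thus $q_r<\ln r$ for all $r\ge7$, and (5) gives the claim for $d\ge8$.

Part 3. Let $j\in\{1,2\}$. Choose $a_d>0$ such that $g_j(a_d)/(1+a_d)\ge\ln c_{d,j}-d^{-2}$.

The ratio $g_0(a)/(1+a)$ is the binary entropy of $a/(1+a)$. It is at most $\ln2$ and approaches this value only for $a\to1$. We have $g_j\le g_0$, and $g_j(1)/2\to\ln2$ by monotone convergence. Hence $a_d\to1$.

The substitution $x=y/r$ gives

$$r\big(g_0(a_d)-g_j(a_d)\big)=\int_0^r\ln\frac{y/r+a_d}{y/r+a_d\,\rho(y/r)^j}\,dy .$$

The integrand is non-negative and tends to $-j\ln(1-e^{-y})$, whose integral over $(0,\infty)$ is $j\pi^2/6$. By Fatou's lemma,

$$\ln c_{d,j}\le\ln2-\frac{j\pi^2/12-o(1)}d .$$

This proves both upper bounds. Finally, the two parts of Lemma 7 imply $c_d\ge2e^{-\pi^2/(6r)}$, which is the matching lower bound. □

## 7. RUNNING TIMES

We now combine the preceding results. Apart from evaluating $f$, a step of the heuristic only flips one bit. So its number of steps is its running time up to a polynomial factor.

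**THEOREM 9.** *Let $d\ge2$ be fixed.*

1. *Let $t=\lceil n\ln(2n)\rceil$. On every instance of rank $d$, the (1+1) RRLS$_t$ creates a maximum clique within an expected number of at most $2t\cdot\min\{b_d^k,c_d^n\}$ steps.*
2. *The $d$-Hitting Set problem with budget $\kappa$ has a randomized algorithm with one-sided error, polynomial space, and running time $O^*(\min\{b_d^\kappa,c_d^n\})$.*
3. *For every choice of $t$, there are instances with $n=(2d-1)k$ that need at least $b_d^k$ expected steps, and instances that need at least $\big(2e^{-\pi^2/(6(d-1))}\big)^ne^{-o(n)}$ expected steps.*

The table compares the bases with those of [5, 6, 13, 18, 19] and with their consequences by [7].

| $d$ | 3 | 4 | 5 | 6 | 7 | large $d$ |
|---|---|---|---|---|---|---|
| earlier base in $k$ exceeds | 2 | 3 | 4 | 5 | 6 | $d-1$ |
| $b_d$ is at most | 2.143 | **2.8** | **3.462** | **4.125** | **4.790** | $2d/3+1/6$ |
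| earlier base in $n$ exceeds | 1.5 | 1.666 | 1.75 | 1.8 | 1.833 | $2-1/(d-1)$ |
| $c_d$ is at most | **1.405** | **1.516** | **1.588** | **1.644** | **1.689** | $2-(\pi^2/3-o(1))/d$ |

PROOF. Part 1. The phases are independent. By Lemmas 2, 5, and 7, each succeeds with probability at least $\frac12\max\{b_d^{-k},c_d^{-n}\}$.

Part 2. Run $\lceil2\min\{b_d^\kappa,c_d^n\}\rceil$ phases, and accept if a clique of size at least $n-\kappa$ appears. If $k>\kappa$, this never happens. If $k\le\kappa$, it happens with probability at least $1-1/e$.

Part 3. By Part 2 of Lemma 2, the expected number of phases is at least $1/P$. Apply Part 2 of Lemmas 5 and 7. □

The heuristic also bounds the number of local optima.

**COROLLARY 10.** *An instance of rank $d$ has at most $c_{d,1}^n$ maximal cliques, and equally many minimal hitting sets. This bound is below $1.598^n$ for $d=3$, and at most $(2-(\pi^2/6-o(1))/d)^n$ for large $d$.*

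For rank 3, earlier upper bounds have the bases $1.6755$ [2] and $5/3$ [7], and $1.6702$ in the uniform case [12]. Tomescu's construction [17] has $10^{n/5}>1.584^n$ maximal cliques.

PROOF. The probabilities $P(C)$ sum to 1, and each is at least $c_{d,1}^{-n}$ by Lemma 7. Lemma 8 gives the stated values. □

## 8. CONCLUSIONS

Randomized local search with restarts has no problem-specific component. Nevertheless, it improves the worst-case bounds for $d$-Hitting Set discussed above, in terms of $k$ for every $d\ge4$ and in terms of $n$ for every $d\ge3$. In particular, the base in $k$ can be a constant factor smaller than $d$. The worst case of the heuristic is determined exactly in terms of $k$, and to first order in $1/d$ in terms of $n$. For $d=3$, its base in $n$ lies between $1.365$ and $1.405$.

Three questions remain open. Can the bounds be attained deterministically? Can mutation, populations, or non-elitist selection, combined with restarts, lower the factor $2/3$? And does any algorithm achieve a base of $o(d)$?

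## 9. REFERENCES

[1] K. Clinch, S. Gaspers, T. Z. He, S. Mackenzie, and T. Zhang. A faster randomized algorithm for vertex cover: An automated approach. arXiv:2510.09027, 2025.

[2] M. Cochefert, J.-F. Couturier, S. Gaspers, and D. Kratsch. Faster algorithms to enumerate hypergraph transversals. In *Proceedings LATIN*, 2016.

[3] B. Doerr. Exponential upper bounds for the runtime of randomized search heuristics. *Theoretical Computer Science*, 851, 2021.

[4] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38, 1967.

[5] H. Fernau. Parameterized algorithmics for $d$-Hitting Set. *International Journal of Computer Mathematics*, 87, 2010.

[6] F. V. Fomin, S. Gaspers, D. Kratsch, M. Liedloff, and S. Saurabh. Iterative compression and exact algorithms. *Theoretical Computer Science*, 411, 2010.

[7] F. V. Fomin, S. Gaspers, D. Lokshtanov, and S. Saurabh. Exact algorithms via monotone local search. *Journal of the ACM*, 66, 2019.

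[8] S. Gaspers. Monotone local search with sample-dependent running times. arXiv:2611.01774, 2026.

[9] D. G. Harris and N. S. Narayanaswamy. A faster algorithm for vertex cover parameterized by solution size. arXiv:2205.08022, 2022.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[11] S. Kratsch and F. Neumann. Fixed-parameter evolutionary algorithms and the vertex cover problem. *Algorithmica*, 65, 2013.

[12] Z. Lonc and M. Truszczyński. On the number of minimal transversals in 3-uniform hypergraphs. *Discrete Mathematics*, 308, 2008.

[13] R. Niedermeier and P. Rossmanith. An efficient fixed-parameter algorithm for 3-Hitting Set. *Journal of Discrete Algorithms*, 1, 2003.

[14] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.

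[15] J. M. Robson. Algorithms for maximum independent sets. *Journal of Algorithms*, 7, 1986.

[16] T. Storch. How randomized search heuristics find maximum cliques in planar graphs. Report CI-203/06, Universität Dortmund, 2006.

[17] I. Tomescu. Le nombre maximum de cliques et de recouvrements par cliques des hypergraphes chromatiques complets. *Discrete Mathematics*, 37, 1981.

[18] D. Tsur. Faster parameterized algorithm for 3-Hitting Set. arXiv preprint, 2025.

[19] M. Wahlström. *Algorithms, Measures and Upper Bounds for Satisfiability and Related Problems*. PhD thesis, Linköping University, 2007.

[20] M. Xiao and H. Nagamochi. Exact algorithms for maximum independent set. *Information and Computation*, 255, 2017.
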